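\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\popt}{p_\star}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Short Proof of the $L^{4/3}$ Scaling Law\\ for the Gaussian Channel on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with unit Gaussian noise, whose input must lie in an interval of length $L$, reaches its capacity $I$ with a finite number $K$ of symbols. Abbott and Machta predicted that $K$ scales as $L^{4/3}$. Two long proofs have since appeared, which also find the prefactor. Here we give a short proof of the law itself: for all large $L$ the ratio $K/L^{4/3}$ lies between two positive constants, and hence $I=\frac34\log K+O(1)$. The main step compares the optimal input with an explicit comb of slowly varying spacing, counts sign changes, and averages over the phase of the comb.
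\end{abstract}

\section{Introduction}

The capacity of a noisy channel $p(x|\theta)$ is the largest mutual information $I(X;\Theta)$ that can be obtained by choosing the distribution of its input \cite{Shannon}. The same maximization selects a prior in statistics, where $\theta$ is a parameter and $x$ is the outcome of an experiment \cite{MTAM}. In the simplest example, $\theta$ lies in $[0,L]$ and is observed with Gaussian noise of variance one, so that large $L$ means low noise. The best input $\popt(\theta)$ is then a sum of finitely many delta functions \cite{Smith}, and one would like to know their number $K$.

Abbott and Machta \cite{AM} argued that $I\sim\zeta\log K$, and that $K$ scales as $L^{1/\zeta}$, with $\zeta=3/4$. We prove both forms of their law for this Gaussian model. \emph{There are constants $c,C>0$ such that, for every sufficiently large $L$,}
\begin{equation}
c\,L^{4/3}\le K\le C\,L^{4/3},\label{eq:law}
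\end{equation}
\emph{and consequently the capacity obeys}
\begin{equation}
I(X;\Theta)=\tfrac34\log K+O(1).\label{eq:slope}
\end{equation}

The harder half is the upper bound, and the idea behind it is as follows. The condition for optimality smooths the input twice with a Gaussian. On a comb of delta functions with local spacing $2\pi/q(\theta)$, this shifts the phase of the first harmonic by about $-2q^2q'$. By counting sign changes we show that such a shift cannot accumulate by much more than $2\pi$ across the region where $\popt$ is denser than the comb. This limits the slope of $q^3$, and so leads to a density of order $L^{1/3}$.

Section \ref{sec:prior} describes the earlier proofs and what we take from them. Section \ref{sec:derivation} contains the whole proof, and Section \ref{sec:ext} deduces the law for repeated measurements and for boxes in $D$ dimensions.

\section{Prior Work}\label{sec:prior}

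The exponent was first seen numerically by Mattingly, Transtrum, Abbott and Machta \cite{MTAM}. The explanation in \cite{AM} is heuristic: it perturbs the positions and weights of a regular comb, and infers a continuum entropy for the density of delta functions. Dytso, Yagli, Poor and Shamai \cite{DYPS} proved $cL\le K\le CL^2$. The lower bound was raised to order $L\sqrt{\log L}$ by Wang, Barletta and Dytso \cite{WBD}, and to order $L^{4/3}$ by Firdaus, Barletta and Dytso \cite{FBD}.

The two proofs of the full law known to us are by Fan, Zou, Gao and Wang \cite{FZGW} and by Li \cite{Li}. Both go beyond \eqref{eq:law}, showing that $K/(L/2)^{4/3}$ tends to $\frac{3}{4\pi}(3\pi/2)^{1/3}$. The first orders the gaps between delta functions, controls their crowding by a quadrature estimate, and identifies a limiting density. This settles odd $K$, and even $K$ is reached through a theorem on how the support bifurcates as $L$ grows. Together these steps take about twenty pages. The second proof, which has thirteen appendices, follows critical points along the heat flow. It treats first those $L$ for which the output density has the largest possible number of critical points, and then brackets the other $L$ between them.

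The proof below treats each large $L$ directly. It needs no ordering of the gaps, no proof that $\popt$ is locally close to a lattice, and no knowledge of how $\popt$ changes with $L$. The only asymptotic expansion is made on an explicit comb. We do not recover the prefactor, which is not part of the law stated in \cite{AM}.

Several ingredients are borrowed. Our lower bound follows the plan of \cite{FBD,FZGW,Li}: a weighted energy estimate, then a band-limited test function. We shorten it by replacing the Gaussian weights of \cite{FBD,FZGW} with $1/\cosh$, an exponential weight in the spirit of Combes and Thomas \cite{CT}, for which the commutator is an exact two-point formula. The preliminary bounds \eqref{eq:growth} and \eqref{eq:crude} are proved as in \cite{FZGW}. Bounding $K$ by the zeros of an entire function is the method of \cite{DYPS}. Sign changes are used in \cite{Li} and \cite{FZGW} to compare $\popt$ with its own translates and reflections, and a phase shift under heat flow is central to \cite{Li}. A comb with modulated spacing and adjusted weights is the starting point of \cite{AM}. What is new here is to use such a comb for comparison and to average over its phase, which gives the inequality \eqref{eq:key}.

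\section{Derivation}\label{sec:derivation}

Write $g_t(x)=e^{-x^2/2t}/\sqrt{2\pi t}$ and $g=g_1$, so that $p(x|\theta)=g(x-\theta)$. The letters $c,C$ denote positive constants, independent of $L$, which may change from line to line.

The information is $I=S(X)-\frac12\log2\pi e$, where $S(X)$ is the entropy of the output. A uniform input gives $S(X)\ge\log L$, while every output has variance at most $1+L^2/4$. Thus the capacity is $\log L+O(1)$, and \eqref{eq:slope} follows from \eqref{eq:law}.

About the optimum we quote only Smith's theorem \cite{Smith}: it is unique, it has the form
\[
\popt(\theta)=\sum_{a=1}^K\lambda_a\,\delta(\theta-\theta_a),\qquad \lambda_a>0,\qquad 0\le\theta_1<\dots<\theta_K\le L,
\]
and it satisfies $-g*\log(g*\popt)\le S(X)$ on $[0,L]$, with equality at each $\theta_a$. We call the intervals $(\theta_a,\theta_{a+1})$ gaps. Define
\[
\nu=e^{S(X)}\popt,\qquad f=g*\nu=1+w,\qquad U=g*\log f,
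\]
so that the ripple is $w=g*\mu$, where $\mu=\nu-d\theta$ is a signed measure on the whole line. Smith's condition becomes
\begin{equation}
U\ge0\ \text{ on }[0,L],\qquad U(\theta_a)=0.\label{eq:KKT}
\end{equation}

We begin with some crude bounds. If a unit interval $J$ contains $\theta_a$, then $f(x)\ge\nu(J)\,g(|x-\theta_a|+1)$, and so $0=U(\theta_a)\ge\log\nu(J)-C$. Hence unit intervals have bounded mass, and the entire function $f$ obeys
\begin{equation}
|f(z)|\le C\,e^{(\Im z)^2/2}.\label{eq:growth}
\end{equation}
Next, Jensen's inequality gives $g_2*\nu\ge e^U\ge1$ on $[0,L]$. Mass beyond a large constant distance contributes at most $\frac12$ to this, so there is mass at least $1$ within that distance of every point of $[0,L]$. Therefore $f(x)\ge c\,e^{-d(x)^2}$, where $d(x)$ is the distance to $[0,L]$. It follows that
\begin{equation}
\begin{gathered}
w\log f\ge c\,w^2\quad\text{and}\quad|\log f|+|U|\le C(1+d^2)\quad\text{on }\mathbb R,\\
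|\log f|\le C|w|\quad\text{on }[0,L].
\end{gathered}\label{eq:crude}
\end{equation}

\subsection*{Gaps and ripples}

Let $W=g*|w|$ measure the local size of the ripple. Both halves of \eqref{eq:law} use the fact that an empty interval forces a ripple: for $0<\ell\le1$ and any real $y$,
\begin{equation}
\text{no }\theta_a\text{ lies in }(y-\ell,y+\ell)\qquad\Rightarrow\qquad W(y)\ge e^{-C/\ell^2}.\label{eq:gap}
\end{equation}

To prove this, move the origin to $y$. Completing the square, and using $|g(2ik-x)|=e^{2k^2}g(x)$, we have for real $k$
\[
\Big|\int e^{ik\theta}g_2(\theta)\,d\mu\Big|=e^{-k^2}\,\big|(g*w)(2ik)\big|\le e^{k^2}W(0).
\]
Now take Selberg's minorant (see \cite{Vaaler})
\[
T(s)=\frac{\sin^2\pi s}{\pi^2s^2(1-s^2)}.
\]
It is integrable and of exponential type $2\pi$. So its Fourier transform is bounded and vanishes for $|k|\ge2\pi$, and Poisson summation gives $\int T=1$. Since $T(s)$ has the sign of $1-s^2$, we have $T(\theta/\ell)\le0$ at every $\theta_a$, and $T(\theta/\ell)g_2(\theta)\ge T(\theta/\ell)g_2(\ell)$ everywhere. Thus
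\[
\ell\,g_2(\ell)\le-\int T(\theta/\ell)\,g_2(\theta)\,d\mu\le C\,e^{4\pi^2/\ell^2}\,W(0),
\]
which gives \eqref{eq:gap}.

\subsection*{Lower bound}

We next show that the ripple is small in the interior. If $y\in[0,L]$ is at distance $k_0^3\ge1$ from the nearer end, then
\begin{equation}
W(y)\le C\,e^{-c\,k_0^2}.\label{eq:flat}
\end{equation}

Again move the origin to $y$. Set $b=\epsilon/k_0$, where $\epsilon<1$ is a small constant to be chosen. Until then $c,C$ are independent of $\epsilon$, and $E$ stands for any bound of the form $C_\epsilon e^{-c_\epsilon k_0^2}$. Define
\[
u=\frac{e^{-b^2/2}\,w}{\cosh bx},\qquad v=g*\frac{\mu}{\cosh b\theta},\qquad\|u\|^2=\int u(x)^2\cosh bx\,dx.
\]
The functions $u,v,v'$ are $O(e^{-b|x|})$, so their norms are finite. The identity $g(x-\theta)e^{\pm b\theta}=e^{b^2/2\pm bx}g(x\pm b-\theta)$ shows that $u$ is an average of two values of $v$:
\[
u(x)=\frac{e^{bx}\,v(x+b)+e^{-bx}\,v(x-b)}{e^{bx}+e^{-bx}}.
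\]
Hence $\|u-v\|\le Cb\|v'\|$.

Each function $v_\pm=e^{\pm bx/2}v$ is the convolution of $g(x\mp b/2)$ with a measure of total variation at most $C/b$. Its Fourier transform is therefore at most $Cb^{-1}e^{-k^2/2}$ in modulus. Splitting Plancherel's integral at $|k|=k_0$ gives $\|v_\pm'\|_{L^2}\le k_0\|v_\pm\|_{L^2}+E$, and thus $\|v'\|\le Ck_0\|v\|+E$. So $\|u-v\|\le C\epsilon\|v\|+E$, and for small $\epsilon$ the triangle inequality turns this into
\[
\|u-v\|\le C\epsilon\|u\|+E.
\]

Outside the input interval we have $b|x|\ge\epsilon k_0^2$. Therefore \eqref{eq:KKT} and \eqref{eq:crude} give
\[
\int v\log f\,dx=\int\frac{U\,d\mu}{\cosh b\theta}=-\int\frac{U\,d\theta}{\cosh b\theta}\le E,\qquad
\Big\|\frac{\log f}{\cosh bx}\Big\|\le C\|u\|+E.
\]
Writing $u=v+(u-v)$ and using Cauchy--Schwarz, we obtain
\[
c\|u\|^2\le\int u\log f\,dx\le E+\big(C\epsilon\|u\|+E\big)\big(C\|u\|+E\big).
\]
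For a small enough fixed $\epsilon$ this forces $\|u\|\le E$. Since $W(0)\le C\|u\|$, we have proved \eqref{eq:flat}.

Comparing \eqref{eq:gap} with \eqref{eq:flat}, for large $k_0$ there is a delta function within $C/k_0$ of $y$. Applied to all $y\in[L/4,3L/4]$, this gives $K\ge cL^{4/3}$.

\subsection*{A comb with variable spacing}

For the upper bound we must show that the ripple is not too small, and by \eqref{eq:gap} it is enough to find empty intervals. Let $M$ be a large constant, take $L$ large in terms of $M$, and put
\[
Q=(M^2L)^{1/3},\qquad r=MQ,\qquad R=ML.
\]
We will prove that
\begin{equation}
\begin{gathered}
\text{every }y\in[0,L]\text{ is within }r+1\text{ of a point }y'\\
\text{such that no }\theta_a\text{ lies in }(y'-1/Q,\,y'+1/Q).
\end{gathered}\label{eq:holes}
\end{equation}
Until this is done, all constants are independent of $M$ and $y$. Move the origin to $y$, so that all $\theta_a$ lie in $[-L,L]$.

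The frequency of our comb has a rounded peak, of width $r$, at the origin. This frequency and the corresponding phase are
\[
q(z)=\Big(Q^3-9\sqrt{r^2+z^2}+9\sqrt{R^2+z^2}\Big)^{1/3},\qquad\varphi(z)=\int_0^zq.
\]
The last square root serves only to keep $q$ close to $Q$ at infinity. Write $x=\Re z$ and $\langle x\rangle=\sqrt{r^2+x^2}$. In the region $|\Im z|\le\frac12\langle x\rangle$ both square roots are analytic with bounded derivatives, and their difference is $O(R)=O(Q^3/M)$. Thus $q=Q(1+O(1/M))$ and $q'=O(Q^{-2})$ there. By Cauchy's estimates, in the strip $|\Im z|\le5Q$ we have
\begin{equation}
|q-Q|\le\frac{Q}{100},\qquad|q'|\le\frac{CQ}{\langle x\rangle},\qquad|q^{(j)}|\le\frac{C}{Q^2\langle x\rangle^{j-1}}\quad(j=1,2,3).\label{eq:q}
\end{equation}
The phase shift mentioned in the introduction is the bounded function
\[
\beta=-2q^2q'=\frac{6z}{\sqrt{r^2+z^2}}-\frac{6z}{\sqrt{R^2+z^2}}.
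\]

Consider the smoothed first harmonic $F_t(x)=\int g_t(\omega)e^{i\varphi(x+\omega)}d\omega$, for $t=1,2$. Shift the contour to $\omega=s+itq(x)$ with $s$ real, and apply Taylor's formula to $\varphi$. This gives exactly
\begin{equation}
F_t=e^{-tq^2/2}\,e^{i(\varphi+t^2\beta/4)}\,B_t,\qquad B_t(z)=\int g_t(s)\,e^{i\chi(z,s)}\,ds,\label{eq:F}
\end{equation}
where, with $\omega=s+itq(z)$,
\[
\chi(z,s)=\frac{s^2+2itq(z)s}{2}\,q'(z)+\frac{\omega^3}{2}\int_0^1(1-\tau)^2\,q''(z+\tau\omega)\,d\tau.
\]
Let $|\Im z|\le2Q$. Since $\chi+t^2\beta/4=\varphi(z+\omega)-\varphi(z)-q(z)\omega$, we have $|\chi|\le C(1+s^2/Q^2)$, so $B_t$ is analytic in this strip. Also \eqref{eq:q} and the inequality $\langle x\rangle\le C(1+|s|)\langle\Re(z+\tau\omega)\rangle$ give
\[
|\chi|+\langle x\rangle|\partial_z\chi|\le C(1+|s|)^5\Big(\frac1Q+\frac{Q}{\langle x\rangle}\Big).
\]
Integrating this against $g_t(s)e^{|\chi|}$, we find
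\[
|B_t-1|+\langle x\rangle|B_t'|\le C\Big(\frac1Q+\frac{Q}{\langle x\rangle}\Big)\le\frac CM.
\]
In particular $\int_{-L}^L|B_2'|\,dx\le C(Q^{-1}\log L+Q/r)\le C/M$. The second term of $\beta$ has variation at most $12/M$ on $[-L,L]$. So on the real line the phase $\psi=\varphi+\beta+\arg B_2$ of $F_2$ satisfies
\begin{equation}
\psi=\varphi+\frac{6x}{\langle x\rangle}+\eta,\qquad\int_{-L}^L|\eta'|\,dx\le\frac CM,\qquad0<\varphi',\psi'<2Q.\label{eq:psi}
\end{equation}

\subsection*{Adjusting the weights}

For each phase $\alpha\in[0,2\pi)$ we now place a tooth at every point where $\varphi\equiv\alpha$ modulo $2\pi$:
\[
\nu_\alpha=(1+h)\,2\pi\sum_{j\in\mathbb Z}\delta(\varphi-\alpha-2\pi j)=(1+h)\sum_{n\in\mathbb Z}e^{in(\varphi-\alpha)}.
\]
Let $f_\alpha=g*\nu_\alpha$ and $U_\alpha=g*\log f_\alpha$. We will choose the small real function $h$ so that the minima of $U_\alpha$ lie just below zero. Precisely, uniformly in $\alpha$ and on the whole real line,
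\begin{equation}
U_\alpha=2|F_2|\,\Big[1+\cos(\psi-\alpha)-Q^{-9}+O(Q^{-10})\Big].\label{eq:Ualpha}
\end{equation}

For this we need $g_2*h$ to be close to
\[
H=2(1-Q^{-9})|F_2|+g*|F_1|^2.
\]
The function $|B_t|^2$ continues analytically as $B_t(z)\overline{B_t(\bar z)}$, which is close to $1$. So by \eqref{eq:F}, $H$ is analytic for $|\Im z|\le2Q$. Because $(q^2)'=O(1/Q)$, the size of $e^{-q^2}$ changes by at most a factor $e^{C|s|/Q}$ over a distance $|s|$. Hence any bound by a multiple of $e^{-q(x)^2}$ survives convolution with $g_t$ for $t\le2$. Thus $H=O(e^{-q(x)^2})$ in this strip, and Cauchy's estimates give $H^{(j)}=O(Q^{-j}e^{-q(x)^2})$ for $|\Im z|\le Q$ and $j\le10$. Take
\[
h=\sum_{j=0}^4\frac{(-1)^j}{j!}H^{(2j)}.
\]
Integrating the $t$-derivative of $g_{2t}*\sum_{j\le4}(-t)^jH^{(2j)}/j!$, which telescopes, we get
\begin{equation}
g_2*h-H=\frac1{24}\int_0^1t^4\,g_{2t}*H^{(10)}\,dt=O\big(Q^{-10}|F_2|\big).\label{eq:h}
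\end{equation}

It remains to discard the other harmonics. If $A$ is analytic with $|A|\le1$ for $|\Im z|\le Q$, then moving the contour to $\Im z=\pm Q$ gives
\begin{equation}
\big|g*(A\,e^{in\varphi})\big|\le e^{(0.5-0.99|n|)Q^2},\qquad n\ne0.\label{eq:harm}
\end{equation}
Both $h$ and $e^{-q^2}$ are $O(e^{-0.97Q^2})$ in that strip. In particular $\nu_\alpha$ is positive, and with errors $O(e^{-1.4Q^2})$ in each line,
\begin{align*}
f_\alpha&\simeq1+2\Re(e^{-i\alpha}F_1)+g*h,\\
\log f_\alpha&\simeq2\Re(e^{-i\alpha}F_1)+g*h-|F_1|^2-\Re(e^{-2i\alpha}F_1^2),\\
U_\alpha&\simeq2\Re(e^{-i\alpha}F_2)+g_2*h-g*|F_1|^2.
\end{align*}
The first line uses \eqref{eq:harm}. The second expands the logarithm to second order, using $F_1=O(e^{-0.48Q^2})$. The third applies \eqref{eq:harm} with $n=2$ to $F_1^2$. Since $|F_2|\ge c\,e^{-1.03Q^2}$, these errors are $O(Q^{-10}|F_2|)$, and \eqref{eq:h} now gives \eqref{eq:Ualpha}.

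\subsection*{Counting sign changes}

We use the classical variation-diminishing property of the Gaussian \cite{Karlin}: if a nonzero atomic measure or continuous function $\xi$, of polynomial growth, has $n$ sign changes, then $g*\xi$ has at most $n$ real zeros.\footnote{Choose a polynomial $P$ of degree $n$, with real roots, such that $P\xi$ is nonnegative and nonzero. Then $P(\partial_x)$ maps $e^{x^2/2}(g*\xi)(x)=\int e^{x\theta}g(\theta)\,d\xi$ to a positive function. By Rolle's theorem each linear factor of $P(\partial_x)$ lowers the number of zeros by at most one.}

The teeth of $\nu_\alpha$ cut the line into cells. Ignore the finitely many $\alpha$ for which a tooth falls on some $\theta_a$, and let $N_{\rm in}(\alpha)$ be the number of cells containing at least one $\theta_a$. Then $\nu-\nu_\alpha$ has $2N_{\rm in}$ sign changes, so $f-f_\alpha$ has at most $2N_{\rm in}$ zeros. These are also the zeros of $\log f-\log f_\alpha$. Smoothing once more, $U-U_\alpha$ has at most $2N_{\rm in}$ zeros.

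To bound the same number from below, put $\gamma=2Q^{-9/2}$. Let $N_{\rm out}(\alpha)$ be the number of integers $j$ for which some $\theta_a$ satisfies
\[
|\psi(\theta_a)-\alpha-2\pi j|\le\pi-\gamma.
\]
At such a $\theta_a$ we have $U=0<U_\alpha$, by \eqref{eq:KKT} and \eqref{eq:Ualpha}. Between two of them with different $j$ there is a point where $\cos(\psi-\alpha)=-1$, and there $U\ge0>U_\alpha$. So $U-U_\alpha$ has at least $2N_{\rm out}-2$ zeros, and
\begin{equation}
N_{\rm out}(\alpha)\le N_{\rm in}(\alpha)+1.\label{eq:N}
\end{equation}

Now integrate over $\alpha$. The integral of $N_{\rm in}$ is the length of the union of the intervals of radius $\pi$ about the points $\varphi(\theta_a)$. Writing $\Delta_a\varphi=\varphi(\theta_{a+1})-\varphi(\theta_a)$, this length is
\[
\Lambda(\varphi)=2\pi+\sum_{a=1}^{K-1}\min(2\pi,\Delta_a\varphi).
\]
The integral of $N_{\rm out}$ is the same expression with $\psi$ in place of $\varphi$ and $2\pi-2\gamma$ in place of $2\pi$. So it is at least $(1-\gamma/\pi)\Lambda(\psi)$. Since $\Lambda(\psi)\le2\pi+2QL=O(Q^4)$, inequality \eqref{eq:N} yields
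\begin{equation}
\sum_{a=1}^{K-1}\Big[\min(2\pi,\Delta_a\psi)-\min(2\pi,\Delta_a\varphi)\Big]\le2\pi+O(Q^{-1/2}).\label{eq:key}
\end{equation}

Suppose that \eqref{eq:holes} fails at our point $y$. Then $[-r,r]$ is covered by the closures of gaps shorter than $2/Q$. For these gaps both increments are below $2\pi$, so the term in \eqref{eq:key} equals $\Delta_a(6x/\langle x\rangle)+\Delta_a\eta$. Every other term is at least $-|\Delta_a\eta|$, because $6x/\langle x\rangle$ is increasing. This function rises by $6\sqrt2$ across $[-r,r]$, so by \eqref{eq:psi} the sum is at least $6\sqrt2-C/M$. As $6\sqrt2>2\pi$, this contradicts \eqref{eq:key} for large $M$. We have proved \eqref{eq:holes}, and we now fix $M$.

\subsection*{Upper bound}

Let $y\in[0,L]$. By \eqref{eq:holes} and \eqref{eq:gap}, $W(y')\ge e^{-C_0Q^2}$ at some $y'$ within $CQ$ of $y$, where $C_0$ is a constant. Since $w$ is bounded, points farther than a large multiple of $Q$ from $y'$ contribute at most half of this lower bound. Hence there is a real $y''$ with
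\[
|y''-y|\le CQ,\qquad|f(y'')-1|\ge\tfrac12e^{-C_0Q^2}.
\]
Take any $\kappa>0$ with $e^\kappa-1\le\frac14e^{-C_0Q^2}$. The entire function $f-e^\kappa$ has modulus at least $\frac14e^{-C_0Q^2}$ at $y''$. By \eqref{eq:growth}, its modulus is at most $e^{O(Q^2)}$ on any disc of radius $O(Q)$ about $y''$. Jensen's formula therefore allows it only $O(Q^2)$ zeros in $[y-Q,y+Q]$. Covering $[0,L]$ by such intervals, it has $O(QL)$ zeros there. It has at most two other real zeros, as $f$ is strictly monotone on either side of $[0,L]$.

On the other hand, $U$ is analytic and tends to $-\infty$ at infinity, so by \eqref{eq:KKT} it is positive somewhere in every gap. For small enough $\kappa$, the function $U-\kappa=g*(\log f-\kappa)$ then has at least two zeros in each of the $K-1$ gaps. By the variation-diminishing property, $f-e^\kappa$ has at least $2K-2$ real zeros. Thus
\[
K\le C\,QL\le C\,L^{4/3},
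\]
which completes the proof of \eqref{eq:law} and \eqref{eq:slope}.

\section{Extensions}\label{sec:ext}

Suppose that $\theta\in[0,1]$ is measured $m$ times, with independent Gaussian errors of variance $\sigma^2$. The sample mean is a sufficient statistic, so this is the model above with $L=\sqrt m/\sigma$. At fixed $\sigma$ and large $m$, the number of delta functions is therefore of order $m^{2/3}$.

\subsection*{More dimensions}

Let $\vec\theta$ range over a box with sides $L_1,\dots,L_D$ and volume $V$, with independent unit Gaussian noise in each coordinate. The output entropy is at most the sum of the entropies of its coordinates, with equality only when these are independent. So the optimal output is the product of the one-dimensional optimal outputs. Gaussian convolution is injective, so the optimal input is also the product. When all sides are large, \eqref{eq:law} gives for its number of delta functions
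\[
c^D\,V^{4/3}\le K_{\rm tot}\le C^D\,V^{4/3},\qquad I(X;\Theta)=\tfrac34\log K_{\rm tot}+O(D).
\]
For a cube this is the $D$-dimensional law of \cite{AM}.

\section{Conclusion}

The two halves of the law come from two bounds on the ripple in the output density. An energy estimate shows that it is at most $e^{-cL^{2/3}}$ in the bulk, in the sense of a local average, and this rules out wide gaps. Comparison with a comb shows that it reaches $e^{-CL^{2/3}}$ within distance $CL^{1/3}$ of every input point, and this limits how often the output can oscillate.

Both arguments use the Gaussian form of the noise. Abbott and Machta also gave numerical evidence for the same exponent in binomial models, which we have not treated. The count leading to \eqref{eq:N} rests on the optimality condition and the variation-diminishing property, and both hold for the one-parameter binomial channel. Constructing a suitable comb for that channel would be the natural next step.

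\end{document}
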